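# On the undecidability of zero-error capacities in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known proofs that the one-shot entanglement-assisted zero-error capacity is uncomputable use channels whose size grows with the instance. *Does undecidability survive when the size of the channel is fixed?* We show that it does. There is a constant $n$ for which it is RE-complete to decide whether a channel from an $n$-dimensional system to a single qutrit, given by rational Kraus operators, can send one of three messages perfectly in one use with finite-dimensional entanglement. Three is the least possible number of messages. For classical-to-quantum channels, whose input alphabet must be allowed to grow, we prove undecidability with pure outputs on seven qubits. We also show that entanglement does not increase their one-shot zero-error capacity when the output has at most two qubits.

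## 1 Introduction

A sender and a receiver who share entanglement can sometimes transmit more messages without error than they could otherwise [CLMW10]. The logarithm of the largest number of messages for one use of a channel $\Phi$, with any finite amount of entanglement, is denoted $C^{(1)}_{0,E}(\Phi)$.

Bhattacharyya, Mehta and Zhao [BMZ26] proved that a restricted version of this quantity is uncomputable. Their capacity $C^{(1)}_{0,\mathrm{PME}}$ is defined for classical-to-quantum (c-q) channels, and allows only projective measurements on a maximally entangled state. The restriction has since been removed, even for classical channels [Man26, DM26].

These reductions store a nonlocal game in the confusability graph of the channel, so both the input and the output grow without bound. For classical channels this is unavoidable. Once either alphabet is fixed, only finitely many graphs occur up to duplication of vertices, and a finite table lists all the capacities. That argument does not apply to quantum channels.

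**Question 1.** Is there an algorithm for $C^{(1)}_{0,E}$ on quantum channels with given input and output dimensions?

The c-q channels of [BMZ26] lie between these cases. A fixed input alphabet again leaves finitely many graphs, but a fixed output dimension does not. Their construction uses one output dimension per input letter.

**Question 2.** How small can the output of a c-q channel be while its capacity remains uncomputable?

### 1.1 Main results

#### 1.1.1 Quantum channels of fixed size

The answer to Question 1 is negative, already for a qutrit output.

**Theorem 1.1** (Informal version of Theorem 4.1). *There is a constant $n$ such that deciding whether $C^{(1)}_{0,E}(\Phi)\ge\log 3$ is RE-complete for channels $\Phi:M_n\to M_3$ with rational Kraus operators. The same holds if the shared state must be maximally entangled.*

The input dimension, the output dimension and the number of messages are all constant, and only the matrix entries vary. Two messages would not suffice, because that case is decidable in polynomial time for all channels (Lemma 2.2). One consequence is that no function of the dimensions of a channel, computable or not, bounds the entanglement needed to attain its capacity.

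#### 1.1.2 Classical-to-quantum channels

For Question 2, the threshold lies between two and seven qubits.

**Theorem 1.2** (Informal version of Theorem 5.1). *For each fixed $d\ge116$, deciding whether $C^{(1)}_{0,\mathrm{PME}}(\Phi)\ge\log d$ is RE-complete for c-q channels with pure outputs in $\mathbb C^d$. So is the same question for $C^{(1)}_{0,E}$. For c-q channels with output dimension at most $4$, both capacities equal the unassisted one-shot zero-error capacity.*

### 1.2 Technical contributions and proof ideas

**Flat channels.** Both reductions use channels whose Choi matrix is a projection $\Pi$. Such a channel cannot be used for dense coding, so with output dimension $d$ it carries at most $d$ messages. A purity inequality shows that a code with exactly $d$ messages amounts to $d$ representations of the algebra generated by the entries of $\Pi$, under which the images of $\Pi$ sum to the identity. This turns a question about arbitrary encoders and shared states into an algebraic one.

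**Diophantine equations.** In fixed dimension, the instance has to be stored in the coefficients of the channel. We start from a fixed Diophantine equation with one parameter. A ladder of operators forces an unknown scalar to be zero or the reciprocal of an integer, and a clock-and-shift relation excludes zero. The resulting matrix equations are solvable exactly when a certain subspace of fixed size, tensored with some $M_k$, contains a unitary.

**Three messages.** We next rewrite this as a problem about three finite-dimensional algebras, whose representations must agree on two unitaries and satisfy one relation $h_0h_1h_2=I$. An explicit orthogonal $3\times3$ matrix with a single zero entry places this problem in a qutrit output. The zero entry lets each of three unknown unitaries be seen by only two of the three messages.

**Bounded output for c-q channels.** We encode a constraint system with one output dimension for each incidence between a variable and a constraint. Values are stored in phases, so large alphabets cost no dimensions. We then compress any binary system to one with 116 incidences. The result for two qubits follows from a quartic trace identity for a pair of complementary planes in $\mathbb C^4$.

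### 1.3 Parallel developments in undecidability

Quantum correlations followed a similar course. Slofstra [Slo19] proved undecidability for games of growing size, and Fu, Miller and Slofstra [FMS21] then proved it for membership of correlations of constant size. Natarajan and Zhang [NZ23] reduced the number of questions in $\mathrm{MIP}^*=\mathrm{RE}$ [JNV+21] to a constant. Xiao [Xia26] recently showed that the asymptotic quantum capacity is uncomputable when the dimensions are part of the input.

Wolf, Cubitt and Pérez-García [WCP11] observed that quantifier elimination decides many problems in quantum information once every dimension is bounded. In Theorem 1.1 the only unbounded dimension is that of the shared state.

### 1.4 Discussion and outlook

**Comparison with prior works.** The closest results are [BMZ26, Corollary 4.2], Mančinska's reduction from games to classical channels [Man26, Theorem 6], and the RE-completeness that Douglas and Mghirbi deduce from it [DM26, Section 16.7]. Applying these reductions to games with boundedly many questions bounds the number of messages, but not the size of the channel.

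Our Proposition 3.2 plays the role of the saturation lemma [Man26, Lemma 5]. Its equality case is a multiplicative-domain argument in the style of [Cho74]. The three algebras of Section 4 are modelled on triangles of groups [Sta91]. The compression in Section 5 is an exact and elementary form of introspection [JNV+21, NZ23]. The ladder and clock-and-shift arguments are standard. The proof of Theorem 1.1 does not use $\mathrm{MIP}^*=\mathrm{RE}$.

**What remains open.** We do not estimate $n$, which depends on the chosen Diophantine equation. We do not know whether sending three messages through a *qubit* output is decidable. The least output dimension at which c-q channels become undecidable lies between 5 and 116. All our results concern one channel use, exactly zero error and finite-dimensional entanglement.

### 1.5 Outline

Section 2 collects definitions and known results. Section 3 characterises the $d$-message codes of flat channels. Sections 4 and 5 prove Theorems 1.1 and 1.2.

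## 2 Preliminaries

**Notation.** Hilbert spaces are finite-dimensional and nonzero, $M_n$ is the algebra of complex $n\times n$ matrices, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. An *algebra* is a unital $*$-algebra of matrices, and a *representation* is a unital $*$-homomorphism into some $B(\mathcal H)$. A PVM is a projective measurement. The Choi matrix of $\Phi:M_n\to M_d$ is
$$J(\Phi)=\sum_{i,j}\Phi(|i\rangle\langle j|)\otimes|i\rangle\langle j|\in M_d\otimes M_n .$$
The *entries* of $\Pi\in M_d\otimes M_n$ are the matrices $\Pi_{ab}\in M_n$ with $\Pi=\sum_{a,b=0}^{d-1}|a\rangle\langle b|\otimes\Pi_{ab}$.

### 2.1 Zero-error codes

A *$t$-message code* for $\Phi$ consists of a bipartite pure state $\psi$ and $t$ encoding channels $\mathcal E_m$ such that the states $\sigma_m=(\Phi\circ\mathcal E_m\otimes\mathrm{id})(\psi)$ are pairwise orthogonal. The capacity $C^{(1)}_{0,E}(\Phi)$ is the logarithm of the largest such $t$.

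A c-q channel has the form $X\mapsto\sum_v\langle v|X|v\rangle\rho_v$. A code for it is *PME* if $\psi$ is maximally entangled and each $\mathcal E_m$ measures a PVM and sends the outcome. These codes define $C^{(1)}_{0,\mathrm{PME}}$. The unassisted capacity $C^{(1)}_0$ is the logarithm of the largest number of pairwise orthogonal $\rho_v$.

**Lemma 2.1.** *A $t$-message code exists if and only if there are a density matrix $\rho>0$ on some $\mathcal H$ and $t$ completely positive maps $\Lambda_m:M_n\to B(\mathcal H)$ such that $\Lambda_m(I)=\rho$ and the states $\sigma_m=(\mathrm{id}\otimes\Lambda_m)(J(\Phi))$ are pairwise orthogonal. The shared state can be taken to be a purification of $\rho$.*

*Proof.* Given a code, let $\rho$ be the receiver's marginal, restricted to its support. Write
$$\omega_m=(\mathcal E_m\otimes\mathrm{id})(\psi)=\sum_{i,j}|i\rangle\langle j|\otimes\Lambda_m(|i\rangle\langle j|).$$
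By Choi's theorem $\Lambda_m$ is completely positive. Conversely, every extension $\omega_m$ of $\rho$ is obtained from a purification of $\rho$ by a channel on the purifying system. ∎

For a fixed Schmidt rank, the existence of a code is a first-order statement over the reals, so it is decidable [Tar51]. This also holds for maximally entangled and PME codes. All the threshold problems below therefore belong to RE.

**Lemma 2.2** (see [Dua09, DSW13]). *A channel with Kraus operators $K_e$ has a two-message code if and only if the matrices $K_e^\dagger K_f$ do not span $M_n$.*

*Proof.* If they do not span, some Hermitian $X\neq0$ is orthogonal to all of them. Write $X=U|X|$ with $U$ unitary. Share a purification of $|X|/\operatorname{Tr}|X|$ and encode with $I$ or $U$. The outputs are orthogonal because $\operatorname{Tr}(K_e^\dagger K_fX)=0$.

If they span, orthogonality of two outputs gives $\omega_0(Y\otimes I)\omega_1=0$ for all $Y\in M_n$. Then $(I\otimes\rho)\omega_1=0$, so $\rho^2=0$, which is impossible. ∎

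### 2.2 Two undecidable problems

Fix an RE-complete set $S\subseteq\mathbb N$. By the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93], there is an integer polynomial $D$ such that
$$x\in S\iff D(x,y_1,\dots,y_r)=0\ \text{ for some positive integers }y_1,\dots,y_r. \tag{1}$$

A *constraint system* has finitely many variables, each with a finite alphabet, and finitely many *contexts*. A context $C$ is a nonempty set of variables together with a nonempty set $R_C$ of permitted assignments. The *size* of the system is $\sum_C|C|$. A *quantum solution* assigns to each variable a PVM on a common space, so that the PVMs in each context commute and their joint measurement is supported on $R_C$.

**Theorem 2.3** ([JNV+21, MRV16]; see [BMZ26, Section 2.3]). *It is RE-hard to decide whether a constraint system with binary variables has a quantum solution.*

The cited statement concerns the existence of PVMs $\{P^i_v\}_v$ with prescribed relations $P^i_vP^j_w=0$. To put it in this form, take a bit for each $(i,v)$, an "exactly one" context for each $i$, and a "not both" context for each relation.

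We also use the *magic square* [Mer90, Per90], a system of size 18 with nine $\pm1$ variables and six parity constraints. It has no classical solution. It has a quantum solution on $\mathbb C^4$ whose joint measurements have rank one. In every quantum solution, two observables in different rows and columns anticommute. Conversely, any two anticommuting reflections extend to a solution after tensoring with a qubit.

## 3 Optimal codes for flat channels are rigid

**Definition 3.1.** A projection $\Pi\in M_d\otimes M_n$ is *flat* if $\sum_a\Pi_{aa}=I$. A channel is *flat* if its Choi matrix is such a projection. We write $\mathcal A(\Pi)$ for the algebra generated by the entries of $\Pi$.

A c-q channel with pure outputs $\psi_v$ is flat, with $\Pi=\sum_v|\psi_v\rangle\langle\psi_v|\otimes|v\rangle\langle v|$.

**Proposition 3.2.** *Let $\Phi:M_n\to M_d$ be flat, with Choi matrix $\Pi$. Every code has at most $d$ messages. A $d$-message code exists if and only if there are $d$ representations $\pi_m$ of $\mathcal A(\Pi)$ on a common space with*
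$$\sum_m(\mathrm{id}\otimes\pi_m)(\Pi)=I. \tag{2}$$
*In that case a maximally entangled state suffices. If $\Phi$ is c-q with pure outputs, the code can be taken to be PME.*

*Proof.* For completely positive maps $\Lambda,\Lambda'$ with Kraus operators $K,K'$ respectively,
$$\operatorname{Tr}\big[(\mathrm{id}\otimes\Lambda)(\Pi)\,(\mathrm{id}\otimes\Lambda')(\Pi)\big]=\sum_{K,K'}\|\Pi(I\otimes K^\dagger K')\Pi\|_2^2. \tag{3}$$
For $X\in M_n$, flatness gives
$$\|\Pi(I\otimes X)\Pi\|_2^2\le\|\Pi(I\otimes X)\|_2^2=\|X\|_2^2, \tag{4}$$
with equality if and only if $\Pi(I\otimes X)(I-\Pi)=0$.

Take a $t$-message code as in Lemma 2.1. Since $\sum_KKK^\dagger=\rho$, equations (3) and (4) give $\operatorname{Tr}\sigma_m^2\le\operatorname{Tr}\rho^2$. The sum $\sigma=\sum_m\sigma_m$ has marginal $t\rho$ on $\mathcal H$, so
$$\frac{t^2}{d}\operatorname{Tr}\rho^2+\Big\|\sigma-\frac td\,I\otimes\rho\Big\|_2^2=\operatorname{Tr}\sigma^2=\sum_m\operatorname{Tr}\sigma_m^2\le t\operatorname{Tr}\rho^2 .$$
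Hence $t\le d$.

If $t=d$, then $\sigma=I\otimes\rho$, and (4) is an equality for every $X=K^\dagger K'$ formed from two Kraus operators of the same $\Lambda_m$. These $X$ form a set closed under adjoints. So each $I\otimes X$ commutes with $\Pi$, and each $X$ commutes with $\mathcal A(\Pi)$. For $y,y'\in\mathcal A(\Pi)$ it follows that
$$\Lambda_m(y)\Lambda_m(y')=\sum_{K,K'}Ky\,K^\dagger K'\,y'K'^\dagger=\rho\,\Lambda_m(yy')=\Lambda_m(yy')\,\rho .$$
Thus $\pi_m=\rho^{-1}\Lambda_m$ is a representation of $\mathcal A(\Pi)$, and $\sigma=I\otimes\rho$ becomes (2).

Conversely, suppose (2) holds on $\mathbb C^k$. Its summands are projections, so they are pairwise orthogonal. Let $\mathbb E:M_n\to\mathcal A(\Pi)$ be the trace-preserving conditional expectation. The maps $\Lambda_m=\frac1k\pi_m\circ\mathbb E$ give a code with $\rho=I/k$.

In the c-q case $\mathcal A(\Pi)$ consists of diagonal matrices, so $\pi_m$ extends to all diagonal matrices. This extension is a PVM $\{P^m_v\}_v$, and (2) reads
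$$\sum_{m,v}|\psi_v\rangle\langle\psi_v|\otimes P^m_v=I. \tag{5}$$
Measuring the transposed PVMs on a maximally entangled state gives a PME code. ∎

The next lemma lets us prescribe a different algebra for each message.

**Lemma 3.3.** *For $0\le q<d$, let $\Pi^q\in M_d\otimes M_{n_q}$ be flat, with $\Pi^q_{qq}>\frac12I$. The channel with Choi matrix $\Pi=\bigoplus_q\Pi^q$ has a $d$-message code if and only if there are representations $\pi_q$ of $\mathcal A(\Pi^q)$ on a common space with*
$$\sum_q(\mathrm{id}\otimes\pi_q)(\Pi^q)=I. \tag{6}$$

*Proof.* Let $1_q$ be the identity of the $q$-th block. On every other block $\Pi_{qq}<\frac12 I$, so $1_q$ is a spectral projection of $\Pi_{qq}$. Hence $\mathcal A(\Pi)=\bigoplus_q\mathcal A(\Pi^q)$, and (6) is a special case of (2).

For the converse, we first show that $\Pi^q(I\otimes X)\Pi^q=0$ forces $X=0$. The rank of $\Pi^q$ is its trace $n_q$. So $\Pi^q=VV^\dagger$ for an isometry $V=\sum_a|a\rangle\otimes V_a$ with square blocks, and the hypothesis says $\sum_aV_a^\dagger XV_a=0$. Choose $\gamma>\frac12$ with $V_qV_q^\dagger=\Pi^q_{qq}\ge\gamma I$. Then $V_q^\dagger V_q\geq\gamma I$ and $\sum_{a\ne q}V_a^\dagger V_a\le(1-\gamma)I$. Therefore
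$$\gamma\|X\|\le\|V_q^\dagger XV_q\|=\Big\|\sum_{a\ne q}V_a^\dagger XV_a\Big\|\le(1-\gamma)\|X\|,$$
and $X=0$.

Now let representations $\hat\pi_m$ satisfy (2). For $m\ne m'$, take Kraus operators $K$ of $\hat\pi_m\circ\mathbb E$ and $K'$ of $\hat\pi_{m'}\circ\mathbb E$. By (3), $\Pi(I\otimes K^\dagger K')\Pi=0$. Compressing to the $q$-th block gives $1_qK^\dagger K'1_q=0$, and so $\hat\pi_m(1_q)\hat\pi_{m'}(1_q)=0$.

Consequently $\pi_q=\sum_m\hat\pi_m$ is a $*$-homomorphism on $\mathcal A(\Pi^q)$. The $d$ projections $\pi_q(1_q)$ sum to $dI$, so each equals $I$. Equation (2) is now (6). ∎

## 4 Sending a trit through a channel of fixed size is undecidable

**Theorem 4.1.** *For every $d\ge3$ there is an integer $n$ for which the following problem is RE-complete:*

> *Given rational Kraus operators of a channel $\Phi:M_n\to M_d$, is $C^{(1)}_{0,E}(\Phi)\ge\log d$?*

*It remains RE-complete when the shared state must be maximally entangled.*

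**Corollary 4.2.** *(i) For some $n$, the least Schmidt rank of a three-message code is unbounded over the channels $M_n\to M_3$ that have such a code.*

*(ii) For some $n$, it is RE-complete to decide whether a channel $M_n\to M_4$ with rational Kraus operators can transmit one qubit perfectly in one use with finite-dimensional entanglement.*

*Proof.* A bound in (i) would make the problem of Theorem 4.1 decidable by [Tar51]. For (ii), teleportation and dense coding make the task equivalent to sending four messages. ∎

We prove Theorem 4.1 by a chain of reductions from the set $S$ in (1).

### 4.1 From integers to unitaries in a subspace

Let $\delta$ be the degree of $D$, and define the integer polynomial
$$\widehat D(x,\lambda_1,\dots,\lambda_r)=(\lambda_1\cdots\lambda_r)^\delta\,D(x,1/\lambda_1,\dots,1/\lambda_r).$$
Consider the following equations in square matrices $T_i,Z_i,H_i,E_i,F_i,U_i,V_i,G_i$ of a common, unspecified size, for $1\le i\le r$.

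1. $T_i,H_i$ are Hermitian, $Z_i,U_i,V_i$ are unitary, and $T_i,Z_i$ commute with every unknown.
2. $H_iE_i-E_iH_i=T_iE_i$ and $E_i^\dagger E_i=I-H_i$.
3. $F_iH_i-H_iF_i=T_iF_i$ and $F_i^\dagger F_i=H_i$.
4. $U_iV_i=Z_iV_iU_i$ and $Z_i+Z_i^\dagger-\frac12I=T_iG_i$.
5. $\widehat D(x,T_1,\dots,T_r)=0$.

**Lemma 4.3.** *If these equations have a solution, then $x\in S$. If $x\in S$, they have a solution in contractions.*

*Proof.* Restrict a solution to a joint eigenspace of all the $T_i$ and $Z_i$, on which $T_i=\lambda_iI$ and $Z_i=z_iI$. This space reduces every unknown. Fix $i$ and drop the index.

Taking determinants in $UV=zVU$ shows that $z$ is a root of unity. Then $z+\bar z$ is an algebraic integer, so it differs from $\frac12$. Hence $\lambda\neq0$.

If $H\xi=h\xi$ with $\xi\ne0$ and $h\neq1$, then $E\xi$ is a nonzero eigenvector with eigenvalue $h+\lambda$. The spectrum is finite, so every eigenvalue $h$ satisfies $h+j\lambda=1$ for some integer $j\ge0$. Using $F$ in the same way gives $h-j'\lambda=0$ for some integer $j'\ge0$. Thus $1/\lambda=j+j'$ is a positive integer. The last equation and (1) give $x\in S$.

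Conversely, let $y_1,\dots,y_r$ solve (1). For each $y=y_i$, put $T=I/y$ and define, on the basis $|0\rangle,\dots,|y\rangle$,
$$H|j\rangle=\tfrac jy|j\rangle,\qquad E|j\rangle=\sqrt{1-\tfrac jy}\,|j+1\rangle,\qquad F|j\rangle=\sqrt{\tfrac jy}\,|j-1\rangle .$$
Choose a root of unity $z$ with $|z+\bar z-\frac12|\le1/y$. Put $Z=zI$ and $G=y(z+\bar z-\frac12)I$. Take clock and shift matrices with $UV=zVU$ on another tensor factor. Finally, use separate tensor factors for different $i$. ∎

**Proposition 4.4.** *There is a constant $\nu$ such that from $x$ one can compute a rational basis of a subspace $\mathcal L\subseteq M_\nu$ with*
$$x\in S\iff\mathcal L\otimes M_k\text{ contains a unitary for some }k\geq1 .$$

*Proof.* Introduce a new unknown for the adjoint of each unknown, and for each initial segment of each word in the equations. The new unknowns are defined by relations $X'I^\dagger-IX^\dagger=0$ and $MI^\dagger-XY^\dagger=0$, and the original equations become linear. So every equation takes the form
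$$R_1S_1^\dagger+R_2S_2^\dagger=0, \tag{7}$$
where $R_j,S_j$ are rational linear combinations of $I$ and the unknowns. The number of equations does not depend on $x$. If $x\in S$, there is still a solution in contractions.

From the coefficients, compute a rational $\varepsilon>0$ such that all the rows $\varepsilon(R_1\ R_2)$ and $\varepsilon(S_1\ S_2)$ are contractions whenever the unknowns are. Replace $I$ by a new unknown $X_0$. To each equation associate the array
$$\begin{pmatrix}\varepsilon R_1&\varepsilon R_2&*&0\\ \varepsilon S_1&\varepsilon S_2&0&*\\ *&*&*&*\\ *&*&*&*\end{pmatrix},$$
in which every star is a fresh unknown. Form the direct sum of these arrays and the $1\times1$ array $(X_0)$. Let $\mathcal L$ consist of all matrices obtained by substituting scalars for the unknowns. Then $\mathcal L\otimes M_k$ consists of those obtained by substituting $k\times k$ matrices.

If such a matrix is unitary, then so is $X_0$. Multiplying every unknown on the right by $X_0^\dagger$, we may assume $X_0=I$. Orthogonality of the first two rows of each array is then (7), so $x\in S$.

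Conversely, take a solution in contractions and put $X_0=I$. Choose the stars in the first two rows to make each row a coisometry. These two rows are orthogonal by (7), so they extend to a unitary. ∎

### 4.2 From subspaces to three algebras

**Definition 4.5.** A *triangle* consists, for each $q\in\mathbb Z_3$, of unitaries $u_q,v_q,h_q$ on a space $\mathcal K_q$. Let $\mathcal C_q$ be the algebra they generate. A *realisation* is a triple of representations $\theta_q$ of $\mathcal C_q$ on a common space such that $\theta_q(u_q)$ and $\theta_q(v_q)$ do not depend on $q$, and
$$\theta_0(h_0)\,\theta_1(h_1)\,\theta_2(h_2)=I .$$

**Proposition 4.6.** *From a rational basis of $\mathcal L\subseteq M_\nu$ one can compute a triangle of rational matrices, with dimensions depending only on $\nu$, which has a realisation if and only if some $\mathcal L\otimes M_k$ contains a unitary.*

*Proof.* Put $\mathcal N_0=\mathcal N_1=\mathbb C^2\otimes\mathbb C^\nu\otimes\mathbb C^\nu$ and $\mathcal N_2=\mathbb C^3\oplus\mathbb C^\nu$. We use the following rational projections.

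- $\ell=|0\rangle\langle0|$ acts on $\mathbb C^2$.
- $\varphi$ projects onto $\Omega=\sum_i|i\rangle|i\rangle\in\mathbb C^\nu\otimes\mathbb C^\nu$.
- $Q$ projects onto the orthogonal complement of $\{(A\otimes I)\Omega:A\in\mathcal L\}$.
- $p$ ranges over the projections onto the standard basis vectors and the all-ones vector of $\mathbb C^\nu$. These generate $M_\nu$.

Each row of the following table is a triple of projections, which we call a *link*. A row containing $p$ is repeated for every $p$.

| on $\mathcal N_0$ | on $\mathcal N_1$ | on $\mathcal N_2$ |
|---|---|---|
| $\ell\otimes I\otimes I$ | $\ell\otimes I\otimes I$ | $0$ |
| $\lvert+\rangle\langle+\rvert\otimes I\otimes I$ | $\lvert+\rangle\langle+\rvert\otimes I\otimes I$ | $0$ |
| $I\otimes I\otimes p$ | $I\otimes I\otimes p$ | $0$ |
| $(I-\ell)\otimes p\otimes I$ | $0$ | $0\oplus p$ |
| $\ell\otimes Q$ | $0$ | $\lvert0\rangle\langle0\rvert\oplus0$ |
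| $0$ | $\ell\otimes\varphi$ | $\lvert1\rangle\langle1\rvert\oplus0$ |

Let $\mathcal B_q$ be the algebra generated by column $q$. The first three rows generate $M_2\otimes I\otimes M_\nu$. Adding the fourth row shows that $\mathcal B_0=B(\mathcal N_0)$, and adding the sixth shows that $\mathcal B_1=B(\mathcal N_1)$. Also $\mathcal B_2=\mathbb C^3\oplus M_\nu$, where $\mathbb C^3$ denotes the diagonal matrices.

Call representations $\vartheta_q$ of $\mathcal B_q$ on a common space *matched* if, in every link, the two entries other than the displayed $0$ have the same image. We claim that matched representations exist exactly when some $\mathcal L\otimes M_k$ contains a unitary.

Since $\mathcal B_0=\mathcal B_1$ is a full matrix algebra, we may write $\vartheta_0(y)=y\otimes I_k$ and $\vartheta_1(y)=U(y\otimes I_k)U^\dagger$ with $U$ unitary. The first three rows match if and only if $U$ commutes with $M_2\otimes I\otimes M_\nu$. This means that $U$ acts only on the first copy of $\mathbb C^\nu$ and on $\mathbb C^k$, so we regard it as an element of $M_\nu\otimes M_k$.

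Given such a $U$, a representation $\vartheta_2$ matching the last three rows exists if and only if
$$\vartheta_0(\ell\otimes Q),\qquad\vartheta_1(\ell\otimes\varphi),\qquad\vartheta_0\big((I-\ell)\otimes I\otimes I\big)$$
are pairwise orthogonal. The third is automatically orthogonal to the others. The first two are orthogonal if and only if $(Q\otimes I_k)U(\varphi\otimes I_k)=0$. Expand $U=\sum_jA_j\otimes Y_j$ with the $Y_j$ linearly independent. The condition then says that every $A_j$ lies in $\mathcal L$. This proves the claim.

Number the links as $(p_{l,0},p_{l,1},p_{l,2})$ for $l\in\mathbb Z_L$. On $\mathcal K_q=\mathbb C^L\otimes\mathcal N_q$ put
$$u_q=\sum_l|l+1\rangle\langle l|\otimes I,\qquad v_q=(I-2|0\rangle\langle0|)\otimes I,\qquad h_q=\sum_l|l\rangle\langle l|\otimes(I-2p_{l,q}).$$
The first two generate $M_L\otimes I$, so $\mathcal C_q=M_L\otimes\mathcal B_q$. Representations agreeing on $u_q$ and $v_q$ have the form $\theta_q=\mathrm{id}\otimes\vartheta_q$ in a common tensor decomposition. Each diagonal block of $\theta_0(h_0)\theta_1(h_1)\theta_2(h_2)$ is a product of two reflections, and equals $I$ exactly when they coincide. So realisations correspond to matched representations. ∎

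### 4.3 From three algebras to a qutrit

In this subsection the indices $a,b,i,j,q,\tau$ lie in $\mathbb Z_3$. Put $c=12/13$ and $s=5/13$, and consider the orthogonal matrix
$$W=\begin{pmatrix}c&-cs&s^2\\ s&c^2&-cs\\ 0&s&c\end{pmatrix}.$$
Given a triangle, define unitaries $g^q_{i\tau}$ on $\mathcal K_q$ by
$$g^q_{11}=u_q,\qquad g^q_{12}=v_q,\qquad g^q_{2,q+2}=h_q,$$
and $g^q_{i\tau}=I$ in all other cases. The maps
$$\xi^q_\tau=\sum_iW_{i,q-\tau}\,|i+\tau\rangle\otimes|i\rangle\otimes g^q_{i\tau}\ :\ \mathcal K_q\to\mathbb C^3\otimes(\mathbb C^3\otimes\mathcal K_q) \tag{8}$$
are isometries. For fixed $q$ their ranges are orthogonal, so $\Pi^q=\sum_\tau\xi^q_\tau(\xi^q_\tau)^\dagger$ is a projection. Its entries are
$$\Pi^q_{ab}=\sum_\tau W_{a-\tau,q-\tau}W_{b-\tau,q-\tau}\,|a-\tau\rangle\langle b-\tau|\otimes g^q_{a-\tau,\tau}(g^q_{b-\tau,\tau})^\dagger. \tag{9}$$

**Lemma 4.7.** *Each $\Pi^q$ is flat, $\Pi^q_{qq}>\frac12I$, and $\mathcal A(\Pi^q)=M_3\otimes\mathcal C_q$.*

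*Proof.* Write $e_i=|i\rangle\langle i|\otimes I$. The squared entries on the three cyclic diagonals of $W$ are
$$(c^2,c^4,c^2),\qquad(c^2s^2,c^2s^2,0),\qquad(s^4,s^2,s^2).$$
With $(\kappa_0,\kappa_1,\kappa_2)=(c^2,c^2s^2,s^2)$, this gives
$$\Pi^q_{aa}=\kappa_{q-a}I-c^2s^2e_{q-a+1}. \tag{10}$$
Since $\sum_j\kappa_j=1+c^2s^2$, the projection $\Pi^q$ is flat. Also $\Pi^q_{qq}\ge c^4I>\frac12I$, and every $e_i$ belongs to $\mathcal A(\Pi^q)$.

Put $w^q_{i\tau}=|i\rangle\langle0|\otimes g^q_{i\tau}$. By (9),
$$e_i\,\Pi^q_{i+\tau,\tau}\,e_0=W_{i,q-\tau}W_{0,q-\tau}\,w^q_{i\tau}. \tag{11}$$
The coefficient vanishes only when $i=2$ and $\tau=q$. The remaining $w^q_{i\tau}$ generate $M_3\otimes\mathcal C_q$, which contains all the entries (9). ∎

**Proposition 4.8.** *These three projections admit representations satisfying (6) if and only if the triangle has a realisation.*

*Proof.* Suppose first that $\theta_0,\theta_1,\theta_2$ is a realisation. Put $G_1=I$, $G_2=\theta_0(h_0)$ and $G_0=\theta_0(h_0)\theta_1(h_1)$, so that $\theta_q(h_q)=G_{q+1}^\dagger G_{q+2}$ for all $q$. Let $\pi_q$ be $\mathrm{id}\otimes\theta_q$ followed by conjugation with $\operatorname{diag}(I,I,G_{q+1})$.

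Then $(\mathrm{id}\otimes\pi_q)(\Pi^q)$ is given by construction (8), with $g^q_{i\tau}$ replaced by unitaries that do not depend on $q$. For $i=0,1$ these are $\theta_q(g^q_{i\tau})$. For $i=2$ they are $G_\tau$; here the value at $\tau=q$ is immaterial because $W_{20}=0$. Summing over $q$ and using $WW^T=I$ gives (6).

Now suppose that (6) holds, that is,
$$\sum_q\pi_q(\Pi^q_{ab})=\delta_{ab}I\qquad\text{for all }a,b. \tag{12}$$

*Step 1: the projections $e^q_i=\pi_q(e_i)$ do not depend on $q$.* By (10) and (12), every row and column of the array $m_{qa}=e^q_{q-a+1}$ sums to $I$. The entries of such a $3\times3$ array of projections commute [Wan98]. Indeed, entries sharing a row or column are orthogonal, and
$$m_{00}m_{11}m_{02}=m_{00}(I-m_{10}-m_{12})m_{02}=0 .$$
So $m_{00}m_{11}=m_{00}m_{11}m_{00}$ is Hermitian, and the other pairs follow by symmetry.

On a joint eigenspace, let $i_q$ be the index with $e^q_{i_q}=1$. The map $q\mapsto q-i_q$ is a permutation of $\mathbb Z_3$, so it has the form $\pm q+\text{const}$. Thus either $i_q=i$ for all $q$, or $i_q=j-q$ for all $q$. Let $A_i$ and $B_j$ project onto these eigenspaces. Then
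$$e^q_i=A_i+B_{i+q}.$$
Each $\pi_q$ restricts to a representation of $M_3$, so all the $e^q_i$ have the same rank. Hence all the $B_j$ have the same rank.

Multiply (12) for $(a,b)=(0,1)$ on the left by $B_0$. Since $B_0\le e^q_{-q}$, only the term $\tau=q$ of (9) survives, with coefficient $W_{-q,0}W_{1-q,0}$. This coefficient is zero unless $q=0$. We obtain
$$cs\,B_0\,\pi_0(|0\rangle\langle1|\otimes I)=0 .$$
Multiplying on the right by $\pi_0(|1\rangle\langle0|\otimes I)$ gives $B_0=0$. So all the $B_j$ vanish, and $e^q_i=A_i$.

*Step 2: identification of the unitaries.* For $i=1,2$, multiply the $(i+\tau,\tau)$ equation of (12) by $A_i$ on the left and $A_0$ on the right. By (11),
$$\sum_qW_{i,q-\tau}W_{0,q-\tau}\,\pi_q(w^q_{i\tau})=0 .$$
Each $\pi_q(w^q_{i\tau})$ is a partial isometry from the range of $A_0$ onto that of $A_i$, so they all have the same Hilbert–Schmidt norm.

For $i=1$ the coefficients are $cs,-c^3s,-cs^3$. One of the three operators is therefore a proper convex combination of the other two, and strict convexity forces all three to be equal. Call the common value $G_{1\tau}$. For $i=2$ the coefficients are $0,-cs^2,cs^2$, so the two operators with $q\neq\tau$ are equal. Call their value $G_{2\tau}$.

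On the range of $A_0$, define $\theta_q(y)=\pi_q(|0\rangle\langle0|\otimes y)$ for $y\in\mathcal C_q$. Then
$$\theta_q(u_q)=G_{10}^\dagger G_{11},\qquad\theta_q(v_q)=G_{10}^\dagger G_{12},\qquad\theta_q(h_q)=G_{2,q+1}^\dagger G_{2,q+2}.$$
The first two do not depend on $q$, and the product of the third over $q=0,1,2$ telescopes to the identity. This is a realisation. ∎

*Proof of Theorem 4.1.* Given $x$, apply Propositions 4.4 and 4.6 and form $\Pi^0,\Pi^1,\Pi^2$. If $d>3$, embed $\mathbb C^3$ in $\mathbb C^d$ and add the blocks $\Pi^q=|q\rangle\langle q|\in M_d\otimes M_1$ for $3\le q<d$. These blocks do not affect the solvability of (6).

Let $\Phi_x$ have Choi matrix $\bigoplus_q\Pi^q$. Its input dimension does not depend on $x$. The columns of the isometries (8), and the vectors $|q\rangle$ for the added blocks, reshape into rational Kraus operators.

By Lemmas 3.3 and 4.7 and Propositions 4.4, 4.6 and 4.8, the channel $\Phi_x$ has a $d$-message code if and only if $x\in S$. By Proposition 3.2, a maximally entangled state suffices whenever such a code exists. Membership in RE was noted in Section 2.1. ∎

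## 5 The capacity of c-q channels is uncomputable on seven output qubits

**Theorem 5.1.** *(i) Fix $d\ge116$. Given a c-q channel $\Phi$ whose outputs are unit vectors in $\mathbb Q(\mathrm i)^d$, it is RE-complete to decide whether $C^{(1)}_{0,\mathrm{PME}}(\Phi)\ge\log d$. For these channels, the condition is equivalent to $C^{(1)}_{0,E}(\Phi)\ge\log d$.*

*(ii) Every c-q channel with output dimension at most $4$ satisfies $C^{(1)}_{0,E}=C^{(1)}_{0,\mathrm{PME}}=C^{(1)}_0$.*

Part (i) rests on two reductions.

**Proposition 5.2.** *From a constraint system of size $d$ one can compute a c-q channel with pure outputs in $\mathbb Q(\mathrm i)^d$ that has a $d$-message code if and only if the system has a quantum solution.*

*Proof.* Discard variables that occur in no context. Index a basis of $\mathbb C^d$ by the pairs $(C,v)$ with $v\in C$. If $v$ lies in $m_v$ contexts, let $S_v$ project onto the span of $\sum_{C\ni v}|C,v\rangle$. These projections are pairwise orthogonal.

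For the alphabet symbols $e$, choose distinct $\zeta_e\in\mathbb Q(\mathrm i)$ of modulus one with $|\zeta_e-1|<\frac18$. For each $C$, choose a rational orthogonal matrix $F_C$ on $\operatorname{span}\{|C,v\rangle\}_{v\in C}$ such that $\|F_C-I\|<\frac18$ and some column $v_C$ has only positive entries. A search finds these, since rational points are dense in the circle and in the special orthogonal groups.

The inputs of the channel are the triples $(C,v,\alpha)$ with $v\in C$ and $\alpha\in R_C$. The corresponding output is the unit vector
$$\psi_{C,v,\alpha}=\Big(I+\sum_{w\in C}(\zeta_{\alpha_w}-1)S_w\Big)F_C|C,v\rangle .$$
It lies within distance $\frac14$ of $|C,v\rangle$, so $|\langle C,v|\psi_{C,v,\alpha}\rangle|^2>\frac12$. Thus Lemma 3.3 applies, with one block for each pair $(C,v)$. As in (5), a $d$-message code exists if and only if there are PVMs $\{P^{C,v}_\alpha\}_{\alpha\in R_C}$ with
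$$\sum_{C,v,\alpha}|\psi_{C,v,\alpha}\rangle\langle\psi_{C,v,\alpha}|\otimes P^{C,v}_\alpha=I. \tag{13}$$

For fixed $C$ and $\alpha$, the vectors $\psi_{C,v,\alpha}$ are orthonormal. For $C\ne C'$,
$$\langle\psi_{C,v,\alpha}|\psi_{C',v',\alpha'}\rangle=\sum_{w\in C\cap C'}\frac{(F_C)_{wv}(F_{C'})_{wv'}}{m_w}\big(\bar\zeta_{\alpha_w}\zeta_{\alpha'_w}-1\big). \tag{14}$$
This vanishes if $\alpha$ and $\alpha'$ agree on $C\cap C'$. If they disagree and $(v,v')=(v_C,v_{C'})$, its real part is negative.

Given a quantum solution, let $P^{C,v}$ be the joint measurement of $C$, for every $v\in C$. Outcomes that disagree on a shared variable have orthogonal projections. So the summands of (13) are pairwise orthogonal projections. Their ranks add up to the full dimension, and (13) follows.

Conversely, (13) forces its summands to be pairwise orthogonal. By (14), $P^{C,v_C}_\alpha P^{C',v_{C'}}_{\alpha'}=0$ whenever $\alpha$ and $\alpha'$ disagree on a shared variable $w$. Hence the marginal PVM of $w$ in $P^{C,v_C}$ is the same for all $C\ni w$. These marginals form a quantum solution. ∎

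**Remark 5.3.** For the magic square, (13) gives an orthonormal product basis of $\mathbb C^{18}\otimes\mathbb C^4$. Its first factors contain no orthonormal basis of $\mathbb C^{18}$. Such a basis would contain exactly one vector for each $(C,v)$, and (14) would then give a classical solution. This refutes the conjecture of [MPW16] that the local factors of an orthonormal product basis can always be grouped into orthonormal bases.

**Proposition 5.4.** *From a binary constraint system one can compute a constraint system of size $116$ that has a quantum solution if and only if the original does.*

*Proof.* Add unused variables and repeat contexts, so that both are indexed by $\mathbb Z_N$ for an even $N\ge4$.

For $j=1,2$, introduce variables $z_j\in\mathbb Z_N$, signs $p_j,r_j,f_j$, and variables $u_j,w_j\in\mathbb Z_{N/2}$. We think of $z_1$ as an original variable and $z_2$ as an original context. Introduce also $x\in\{0,1\}$, $y\in\{0,1\}^N$ and $b\in\{0,1,\perp\}$. The new contexts are listed below. A context with no stated condition permits every assignment, so it imposes only commutation.

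- (a) $\{z_j,p_j,u_j,w_j\}$, requiring $p_j=(-1)^{z_j}$, $u_j=\lfloor z_j/2\rfloor$ and $w_j=\lceil z_j/2\rceil\bmod N/2$.
- (b) $\{u_j,r_j\}$ and $\{w_j,f_j\}$.
- (c) Four magic squares, one for each pair $(p_j,r_j)$ and $(p_j,f_j)$. The pair occupies different rows and columns, and the other seven variables are fresh.
- (d) $\{r_1,r_2\}$, $\{r_1,f_2\}$, $\{f_1,r_2\}$ and $\{f_1,f_2\}$.
- (e) $\{z_1,x,r_2\}$, $\{z_1,x,f_2\}$, $\{z_2,y,r_1\}$ and $\{z_2,y,f_1\}$.
- (f) $\{z_1,z_2,x,b\}$ and $\{z_1,z_2,y,b\}$. If variable $z_1$ belongs to context $z_2$, these require $b=x$ and $b=y_{z_1}$ respectively. Otherwise both require $b=\perp$. The second also requires the restriction of $y$ to context $z_2$ to be permitted.

The size is $8+8+72+8+12+8=116$.

Take a quantum solution of the new system, and let $\{Z_i\}$ be the PVM of $z_j$. The reflection $r_j$ commutes with each $Z_{2i}+Z_{2i+1}$ and anticommutes with the parity $p_j$. It therefore exchanges $Z_{2i}$ and $Z_{2i+1}$. Likewise $f_j$ exchanges $Z_{2i-1}$ and $Z_{2i}$. For $0\le i\le N-2$, take the partial isometry $r_jZ_i$ when $i$ is even and $f_jZ_i$ when $i$ is odd. These generate a unital copy of $M_N$ with diagonal matrix units $Z_i$.

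By (d), (e) and (f), the copies for $j=1$ and $j=2$ commute. So the space is $\mathbb C^N\otimes\mathbb C^N\otimes\mathcal H$, with $z_1,z_2$ measuring the first two factors. The PVM of $x$ commutes with $z_1$ and with the second copy. The PVM of $y$ commutes with $z_2$ and with the first copy. Their elements therefore have the forms
$$\sum_i|i\rangle\langle i|\otimes I\otimes X^i_e\qquad\text{and}\qquad\sum_CI\otimes|C\rangle\langle C|\otimes Y^C_\alpha \tag{15}$$
for PVMs $X^i,Y^C$ on $\mathcal H$. By (f), $Y^C$ is supported on assignments permitted by $C$, and $X^i_e=\sum_{\alpha:\alpha_i=e}Y^C_\alpha$ for $i\in C$. So the $X^i$ solve the original system.

Conversely, given an original solution $\{X^i\}$, let $Y^C$ be the joint measurement of $C$, with the other coordinates set to zero. Define $x$ and $y$ by (15). Let $z_j$ measure the $j$-th factor, and let $r_j,f_j$ be the permutations of that factor described above. Define $p_j,u_j,w_j$ by (a). On the block $(z_1,z_2)=(i,C)$, let $b$ be measured by $X^i$ if $i\in C$, and set $b=\perp$ otherwise. Since $N$ is even, $r_j$ and $f_j$ anticommute with $p_j$. After tensoring with a qubit, all four magic squares can be completed. Every context is then satisfied. ∎

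*Proof of Theorem 5.1(i).* Combine Theorem 2.3 with Propositions 5.4 and 5.2. For $d>116$, first add singleton contexts on fresh variables. Proposition 3.2 gives the equivalence of the two conditions. ∎

*Proof of Theorem 5.1(ii).* We show that a $t$-message code yields $t$ pairwise orthogonal outputs. With $\beta^m_v=\Lambda_m(|v\rangle\langle v|)$, the conditions of Lemma 2.1 read
$$\sum_v\beta^m_v=\rho,\qquad\beta^m_v\beta^{m'}_w=0\quad\text{if }m\ne m'\text{ and }\rho_v\rho_w\ne0 .$$
They depend only on which outputs are orthogonal. Replacing each $\rho_v$ by a generic unit vector $\psi_v$ in its support preserves this pattern. We may also merge inputs with the same output ray. The channel is now flat, so $t\le d\le4$.

If $t\le3$, the expansion of $\operatorname{Tr}\rho^t>0$ contains a nonzero term $\operatorname{Tr}(\beta^1_{v_1}\cdots\beta^t_{v_t})$. Any two of its factors are cyclically adjacent, so their product is nonzero. Hence the $\psi_{v_m}$ are pairwise orthogonal.

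Let $t=d=4$. The summands of (5) are pairwise orthogonal projections. So $P_v=\sum_mP^m_v$ is a projection, and
$$\sum_v|\psi_v\rangle\langle\psi_v|\otimes P_v=I,\qquad P_vP_w=0\quad\text{if }v\ne w\text{ and }\psi_v\not\perp\psi_w. \tag{16}$$
The partial trace gives $\sum_vP_v=4I$. Hence $P_{v_1}P_{v_2}\neq0$ for some $v_1\ne v_2$, and $\psi_{v_1}\perp\psi_{v_2}$. Let $L$ be the plane spanned by these two vectors. It suffices to find two orthogonal outputs in $L^\perp$, so suppose there are none.

Below, $v,w$ range over the outputs in $L$, and $u,u'$ over those in $L^\perp$. By (16) the $P_u$ are pairwise orthogonal. Any two distinct outputs in one of the planes span it. So multiplying (16) on the two sides by their projections and compressing to the other plane gives
$$\sum_u|\psi_u\rangle\langle\psi_u|\otimes P_vP_uP_w=I_{L^\perp}\otimes P_vP_w\qquad(v\ne w),$$
$$\sum_v|\psi_v\rangle\langle\psi_v|\otimes P_uP_vP_{u'}=0\qquad(u\ne u').$$
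Let $n_v,n_u\in\mathbb R^3$ be the unit Bloch vectors in the two planes, and set $n_{v,0}=1$. For $0\le a\le3$ and $1\le b\le3$, put
$$F_a=\sum_vn_{v,a}P_v,\qquad G_b=\sum_un_{u,b}P_u,\qquad Q=\sum_uP_u .$$
Taking Pauli components of the two identities, for $v\ne w$ and $u\ne u'$ we find
$$P_vQP_w=2P_vP_w,\qquad P_vG_bP_w=0,\qquad P_uF_aP_{u'}=0. \tag{17}$$

We evaluate $T_a=\sum_b\operatorname{Tr}(F_aG_bF_aG_b)$ in two ways. Expanding the $F_a$ and using (17) gives
$$T_a=\sum_vn_{v,a}^2\sum_b\operatorname{Tr}(P_vG_bP_vG_b),$$
so $T_0=T_1+T_2+T_3$. Expanding the $G_b$ instead gives
$$T_a=\sum_u\operatorname{Tr}(F_aP_uF_aP_u)=\operatorname{Tr}(F_aQF_aQ).$$
Therefore
$$0=T_0-T_1-T_2-T_3=\sum_{v,w}(1-n_v\cdot n_w)\,\|P_vQP_w\|_2^2 .$$
Every term is nonnegative, and $n_v\cdot n_w<1$ for $v\ne w$. So $P_{v_1}QP_{v_2}=0$. By (17), $P_{v_1}P_{v_2}=0$, a contradiction. ∎
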